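# Neural Collapse under Imbalanced Data in Deep Linear and ReLU Networks: From Orthogonal Frames to Logarithmic Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained to convergence often exhibit Neural Collapse ($\mathcal{NC}$), in which each class shrinks to a point and these points form a regular frame. For deep linear networks with imbalanced data and squared loss, the optimal frame is known to be orthogonal, with one dimension per surviving class. We study the same question for the cross-entropy loss, with a last-layer bias and with linear or ReLU layers.

For linear layers, we solve the problem exactly in the many-class limit at every fixed depth. Up to a vanishing fraction of their norm, global minimizers occupy an explicit, logarithmic number of dimensions. Two explicit thresholds divide the classes into fully learned, partially learned and collapsed ones. For linear and ReLU layers alike, we also determine the optimal objective for arbitrary class sizes, depth and weight decay. The two bounds match up to absolute constants unless one class holds nearly all the data. For Zipf-distributed classes, this gives scaling laws with a transition at exponent 2. Below that exponent, depth increases the growth rate of the number of learned classes, whereas under squared loss with linear layers it decreases that rate.

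## 1. Introduction

Deep networks are usually trained well past the point of zero training error, and the representations they reach are strikingly regular. Papyan et al. (2020) described this regularity, called Neural Collapse, through four properties:

($\mathcal{NC}1$) **Variability collapse:** all features of a class coincide.

($\mathcal{NC}2$) **Convergence to simplex ETF:** the centered class-means form a regular simplex, or simplex equiangular tight frame (ETF).

($\mathcal{NC}3$) **Convergence to self-duality:** each classifier is parallel to its class-mean.

($\mathcal{NC}4$) **Simplification to nearest class-center:** the network predicts the closest class-mean.

These properties are commonly analyzed in the unconstrained features model (UFM) of Mixon et al. (2022). Dang et al. (2023) added depth and class imbalance to this model. For linear layers and the mean squared error (MSE), they showed that the simplex becomes a General Orthogonal Frame (GOF) and that small classes collapse to zero. They left open the effect of biases under imbalance and of nonlinear activations. Their treatment of the cross-entropy (CE) loss concerns balanced data only.

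Under MSE, the deep linear problem splits into one scalar problem per class. Under CE it does not, because many classes can share the same dimensions, and depth rewards them for doing so.

**Contributions:** We analyze the deep UFM with CE loss, a last-layer bias and imbalanced data.

**1. UFM + CE + imbalanced + deep linear network:** In the many-class limit, we find the optimal objective with its exact constant. Under a uniqueness condition on a scalar problem, we also find the spectrum, classifier norms and class losses of every global minimizer (Theorem 3.1).

**2. UFM + CE + arbitrary imbalance + deep ReLU network:** Up to constant factors, we reduce the training problem to an explicit problem with one scalar per class. The reduction is non-asymptotic and uniform in depth. It is the same for linear and ReLU layers (Theorem 4.1).

**3. UFM + CE + Zipf data + linear or ReLU network:** We derive the scaling laws of the optimal objective and, for exponents below 2, of the onset of Minority Collapse (Corollary 4.2).

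**Related works:** With one layer and CE loss, the balanced problem is solved in Zhu et al. (2021). Under imbalance, Fang et al. (2021) discovered Minority Collapse and Thrampoulidis et al. (2022) found the max-margin geometry. Hong & Ling (2023) and Dang et al. (2024) computed collapse thresholds. All of these works treat a single layer.

For deep models with MSE loss, Liu (2024) added a bias to the imbalanced linear analysis. With ReLU layers, Súkeník et al. (2023) proved that collapse is optimal for two classes, and Súkeník et al. (2024) constructed better low-rank solutions for many classes.

The closest works concern deep models with CE loss. Theorem A.1 of Dang et al. (2023) states that the ETF remains optimal with linear layers. Garrod & Keating (2024) showed that this fails in the bias-free model, and proved approximate low-rankness as the depth tends to infinity, also under imbalance. Garrod et al. (2026) identified the regular polygon as the infinite-depth max-margin solution for balanced data, among positive semidefinite solutions with equal norms. They leave finite depth open. Neither work determines the optimal value or a collapse threshold at finite depth.

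Our proofs borrow several tools:

- Gaussian random coding is due to Shannon (1949).
- The kernel argument in Lemma A.3 adapts the treatment of entropic self-transport in Feydy et al. (2019). Its Gaussian value is known (Janati et al., 2020).
- Lemma A.4 is a Hilbert-space form of Carl's (1981) inequality. We compose covers across layers as in Bartlett et al. (2017).
- The biases $-2\log k$ mimic the universal code of Elias (1975).
- Deriving power laws from Zipf frequencies follows Hutter (2021).

**Notation:** We write $\mathbf w_k$ for the $k$-th row of $\mathbf W_M$, $t_+=\max(t,0)$ and $\log_+t=\log\max(t,1)$. The symbol $\asymp$ means equality up to constant factors. Integrals without limits are over $x\in(0,\infty)$.

## 2. Problem Setup

There are $K\ge2$ classes with sizes $n_1\ge\dots\ge n_K$. Put $N=\sum_k n_k$ and $\pi_k=n_k/N$. Our proofs depend only on $\pi$, so they also apply to real-valued class weights.

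### 2.1. Formulation under Unconstrained Features Model

Let $M\ge2$ and $p=2/(M+1)$. The activation is $\sigma(t)=\max(t,\vartheta t)$ with $\vartheta\in[0,1]$. It is linear for $\vartheta=1$ and ReLU for $\vartheta=0$. Write $F(\mathbf h)=\sigma(\mathbf W_{M-1}\cdots\sigma(\mathbf W_1\mathbf h))$. We minimize

$$
f=\frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\mathcal L_{CE}\big(\mathbf W_MF(\mathbf h_{k,i})+\mathbf b,\,k\big)+\frac\lambda2\|\theta\|^2,\qquad 
\|\theta\|^2=\sum_{l=1}^M\|\mathbf W_l\|_F^2+\frac1N\|\mathbf H_1\|_F^2 . \tag{1}
$$

Here $\mathcal L_{CE}(\mathbf z,k)=\log\sum_je^{z_j}-z_k$, the matrix $\mathbf H_1$ has columns $\mathbf h_{k,i}$, and $\mathbf b$ is unregularized. By homogeneity, layerwise penalties reduce to (1) with $\lambda^{M+1}=N\lambda_{H_1}\lambda_{W_1}\cdots\lambda_{W_M}$.

The minimum is attained, since $f$ is coercive up to adding a constant to $\mathbf b$. At a global minimizer, all samples of a class minimize the same function of $\mathbf h$. Replacing them by any one of them, $\mathbf h_k$, gives another global minimizer. We write $L_k$ for the loss of $\mathbf h_k$.

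**Imbalanced data:** For the many-class limit, we describe the class sizes near a rank $J$ by a profile.

**Definition 2.1 (Class-size profile).** Fix $M$, and consider a sequence of problems with scales $J\to\infty$ and $\Pi=\Pi_J>0$. Set $\pi_k=0$ for $k>K$. The sequence has *profile* $\varphi\not\equiv0$ and *strength* $\kappa>0$ if, for some constants $C$ and $\alpha\in(1,2)$,

$$
\varphi_J(x):=\frac{J\pi_{\lceil xJ\rceil}}{\Pi}\to\varphi(x)\ \text{ a.e.},\qquad \varphi_J(x)\le Cx^{-\alpha},\qquad \lambda(\Pi J)^{p/2}=\kappa\Pi . \tag{2}
$$

We take $\varphi$ nonincreasing. With $J=K$ and $\Pi=1$, the definition covers step imbalance and exponentially decaying sizes at a fixed imbalance ratio. It also covers Zipf laws with exponent in $(1,2)$ and $K\gg J$.

## 3. Neural Collapse in Deep Linear Networks under the UFM Setting with CE Loss and Imbalanced Data

The solution is determined by two levels $\mu<\nu$. Define

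$$
I(\rho)=-\tfrac12\log(1-\rho^2),\qquad \gamma(\rho)=I(\rho)+\frac{\rho}{1+\rho},
$$

$$
\omega=\min(\varphi,\nu\sqrt\varphi),\qquad 
\rho_\mu=\Big(1-\frac{\mu}{\min(\sqrt\varphi,\nu)}\Big)_+,\qquad 
\Phi(\mu)=\int\omega\,I(\rho_\mu).
$$

The upper level $\nu$ solves

$$
\max_{\mu>0}\ \mu^2\Big(\frac{2\Phi(\mu)}{M-1}\Big)^{M-1}=\kappa^{M+1}, \tag{3}
$$

and the lower level is the maximizing $\mu$.

**Theorem 3.1.** *Let $\sigma$ be linear. Consider a sequence with profile $\varphi$ and strength $\kappa$, whose widths grow faster than $\log J$. Let $\nu$ solve (3), with $\varphi>\nu^2$ on a set of positive measure. Then*

$$
\min f=(1+o(1))\,\Pi\log J\int\min(\varphi,\nu\sqrt\varphi).
$$

*Suppose also that the maximum in (3) is attained at a single point $\mu_*$. Put*

$$
\rho=\rho_{\mu_*},\qquad \bar\rho=1-\frac{\mu_*}{\nu},\qquad v=\frac{\rho}{1-\rho^2},\qquad u_*=\int\sqrt\varphi\,v,\qquad s=\big(u_*\sqrt{\Pi J}\big)^{1/(M+1)}.
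$$

*Then every sequence of global minimizers has the following properties.*

($\mathcal{NC}1$) *$\mathbf h_{k,i}=\mathbf h_k$ for all $k$ and $i$.*

($\mathcal{NC}2$) *The matrices $\mathbf W_1,\dots,\mathbf W_M$ have the same nonzero singular values. Among these,*

$$
r=(1+o(1))\,\frac{\log J}{\gamma(\bar\rho)}
$$

*equal $(1+o(1))s$, and the rest carry a vanishing fraction of $\|\mathbf W_M\|_F^2$. For every $x>0$,*

$$
\frac{\sum_{k\le xJ}\|\mathbf w_k\|^2}{\|\mathbf W_M\|_F^2}\to\frac1{u_*}\int_0^x\sqrt\varphi\,v .
$$

($\mathcal{NC}3$) *There is a partial isometry $\mathbf Q$ with $\sum_k\|\mathbf w_k-\sqrt{\pi_k}\,\mathbf Q\mathbf h_k\|^2=o(\|\mathbf W_M\|_F^2)$.*

(Class losses) *For $0<x<x'$ in the interior of $\{\varphi>0\}$,*

$$
\frac1{J\log J}\sum_{xJ<k\le x'J}L_k\to\int_x^{x'}\Big(1-\frac{\gamma(\rho)}{\gamma(\bar\rho)}\Big).
$$

The proof is in Appendix B. The lower bound shows that, among classes of similar size, no configuration beats a Gaussian one with the same second moments. The weight $\omega$ then separates the objective into one term per singular value. For the upper bound, we place Gaussian codes for all class sizes in one subspace. A few large singular values remove the interference between sizes, at negligible cost because $p<1$.

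To interpret the theorem, put $\pi_-=\mu_*^2\Pi/J$ and $\pi_+=\nu^2\Pi/J$. The statements below concern averages over ranges of ranks.

- **A compressed orthogonal frame:** As in the GOF, lengths depend on class sizes, here through $\|\mathbf w_k\|^2\propto\sqrt{\pi_k}\,v(k/J)$. However, order $J$ surviving classes share order $\log J$ dimensions. In particular, Theorem A.1 of Dang et al. (2023) cannot hold for large $K$, even with a bias.
- **Three regimes:** Classes with $\pi_k\ge\pi_+$ have loss $o(\log J)$. Classes with $\pi_k\le\pi_-$ have negligible norm and loss $(1+o(1))\log J$. Between the two, a class is partially learned, with $\rho=1-\sqrt{\pi_-/\pi_k}$.
- **A collective threshold:** Appendix B.1 gives $\mu_*=\kappa u_*^{p-1}$, which is equivalent to $\pi_-=\lambda^2/s^{2(M-1)}$. The gain $s^{M-1}$ of the hidden layers is shared, so whether a class survives depends on the frequencies of the others. Under bias-free MSE it depends only on $\pi_k$, $\lambda$ and $M$.

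**Remark 3.2.** The left side of (3) is continuous and nondecreasing in $\nu$, and tends to $0$ as $\nu\to0$. A level $\nu$ as in the theorem therefore exists whenever $\kappa^{M+1}$ is below the supremum over $\nu$. For larger $\kappa$, Appendix B.3 applies with every $\nu$ and Appendix B.2 applies with $r=0$. They give $\min f=(1+o(1))\Pi\log J\int\varphi$. For Zipf profiles, Appendix D proves that $\mu_*$ is always unique.

## 4. Deep ReLU Networks under the UFM Setting with CE Loss and Imbalanced Data

### 4.1. Arbitrary Class Sizes and Depths

We now drop the profile assumption and allow nonlinear layers. Let $D_k$ be the smallest $D\in\{1,2,4,\dots\}$ with $k\le e^{MD}$, so that $D_k\asymp1+(\log k)/M$. Define

$$
V=\min_{m\in[0,\infty)^K}\ \sum_{k=1}^K\pi_k\log\big(1+ke^{-m_k}\big)+\lambda M\sum_{D=1,2,4,\dots}D^{1-p}\Big(\sum_{k:\,D_k=D}\sqrt{\pi_k}\,m_k\Big)^p. \tag{4}
$$

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. For all $K$, class sizes, $M\ge2$, $\lambda>0$ and $\vartheta\in[0,1]$, if every width is at least $C_0\log K$, then*

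$$
c_0(1-\pi_1)\,V\le\min f\le C_0V .
$$

*The lower bound holds at any widths and for any 1-Lipschitz activation, even with unregularized hidden biases.*

The proof is in Appendix C. Nonlinear layers have no aligned singular value decompositions, so we use covering radii in their place. These radii multiply across layers, and the Frobenius norm controls them at all scales simultaneously.

The theorem has three consequences.

- **Linear layers predict ReLU layers:** If $\pi_1\le1/2$, the optimal values of the two models agree up to an absolute constant. Under MSE, Súkeník et al. (2024) found a gap polynomial in $K$ between ReLU solutions and the orthogonal frame.
- **A variable-length code:** It is optimal up to constants to encode the $k$-th most frequent class in $O(1+(\log k)/M)$ dimensions, with margin proportional to $m_k$.
- **Explicit margins:** Problem (4) separates over the blocks $\{k:D_k=D\}$. On each block, either all margins vanish or stationarity gives $m_k=\log_+\big(k(\sqrt{\pi_k}/\mu_D-1)\big)$ for a single number $\mu_D$.

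### 4.2. Long-Tailed Data and Minority Collapse

**Corollary 4.2.** *Fix $M\ge2$, $\vartheta\in[0,1]$ and $\alpha>1$. Let $\pi_k\propto k^{-\alpha}$, $\lambda\to0$ and $K\ge\lambda^{-1/(\alpha-1)}$, with widths at least $(\log K)^2$. Then*

$$
\min f\asymp\begin{cases}
\lambda^{\frac{(\alpha-1)(M+1)}{(\alpha-1)M+1}}\log(1/\lambda), & 1<\alpha<2,\\
\lambda\log^{1+p}(1/\lambda), & \alpha=2,\\
\lambda\log^{p}(1/\lambda), & \alpha>2.
\end{cases}
$$

*For $1<\alpha<2$, put $J=\lambda^{-\frac{M+1}{(\alpha-1)M+1}}$. There are constants $c,C,x_0>0$ such that every global minimizer satisfies the following for small $\lambda$.*

*(a) For fixed $x>0$, the average of $L_k$ over $xJ<k\le2xJ$ is at most $Cx^{\alpha-1}\log J$. If $x\ge x_0$, it is at least $\frac18\log J$.*

*(b) Each $\mathbf W_l$ with $l<M$ has $\Theta(\log J)$ singular values above $c\|\mathbf W_l\|_F/\sqrt{\log J}$.*

*(c) For linear layers, all conclusions of Theorem 3.1 hold, and $\bar\rho$ depends only on $\alpha$ and $M$.*

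Thus, for $\alpha<2$, Minority Collapse sets in at rank of order $J$. Theorem 4.4 of Dang et al. (2023) gives the corresponding rank for the bias-free MSE model:

$$
J_{\rm CE}\asymp\lambda^{-\frac{M+1}{\alpha M-(M-1)}},\qquad J_{\rm MSE}\asymp\lambda^{-\frac{M+1}{\alpha M}} .
$$

Both exponents equal $2/\alpha$ when evaluated at $M=1$. As depth grows, the MSE exponent falls to $1/\alpha$, while the CE exponent rises to $1/(\alpha-1)$.

## 5. Concluding Remarks

Under cross-entropy, depth replaces the orthogonal frame of imbalanced classes by a shared code of logarithmic dimension. We determined its spectrum, lengths and collapse thresholds for linear layers. We also showed that ReLU layers have the same optimal objective up to constants.

For ReLU layers, the exact constant and the fine geometry remain open. Our geometric statements are asymptotic averages over classes, and they do not bound the exact rank. We have not addressed whether gradient descent reaches the global minimizers.

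# Appendix

By Section 2.1, we may use one feature per class. Then $f=\sum_k\pi_kL_k+\frac\lambda2\|\theta\|^2$, with $\|\theta\|^2=\sum_l\|\mathbf W_l\|_F^2+\sum_k\pi_k\|\mathbf h_k\|^2$.

## A. Supporting Lemmas

### A.1. Constructions

Placing bias-free networks in parallel adds their logits, widths and squared norms.

**Lemma A.1.** *Let $\mathbf w_k,\mathbf h_k\in\mathbb R^d$, $A^2=\sum_k\|\mathbf w_k\|^2$ and $B^2=\sum_k\pi_k\|\mathbf h_k\|^2$. A linear network of width $d$ realizes the logits $\langle\mathbf w_j,\mathbf h_k\rangle$ with $\|\theta\|^2=(M+1)d^{1-p}(AB)^p$. For any $\vartheta$, twice this width and twice this squared norm suffice.*

*Proof.* If $AB=0$, use the zero network. Otherwise take identity hidden layers. The $M+1$ squared norms have product $A^2B^2d^{M-1}$. Rescale the factors so that each squared norm equals their geometric mean.

For general $\vartheta$, take $\mathbf W_1=[\mathbf I;-\mathbf I]$, the remaining hidden layers $\mathbf I_{2d}$, and classifiers $(\mathbf w_j,-\mathbf w_j)/(1+\vartheta^{M-1})$. The logits are unchanged, and each squared norm at most doubles. ∎

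**Lemma A.2.** *For every $m\in[0,\infty)^K$, there is a bias-free network whose logit on class $k$ equals $m_k$ in position $k$ and is nonpositive elsewhere. It satisfies*

$$
\|\theta\|^2\le CM\sum_DD^{1-p}\Big(\sum_{D_k=D}\sqrt{\pi_k}\,m_k\Big)^p
$$

*with an absolute constant $C$. Its width is $O(\max\{D_k:m_k>0\})$. Classes with $m_k=0$ have zero features and classifiers.*

*Proof.* Fix $D$ and put $\delta=e^{-M}$. By volume, a maximal $\delta$-separated subset of the unit ball of $\mathbb R^D$ has at least $e^{MD}$ points. Lifting them to a hemisphere assigns unit vectors $\boldsymbol\xi_k\in\mathbb R^{D+1}$ to the classes with $D_k=D$. For $j\ne k$, they satisfy $\langle\boldsymbol\xi_j,\boldsymbol\xi_k\rangle\le\beta^2:=1-\delta^2/2$. Set

$$
\mathbf w_k=t_k\pi_k^{1/4}(\boldsymbol\xi_k,-\beta),\qquad \mathbf h_k=t_k\pi_k^{-1/4}(\boldsymbol\xi_k,\beta),\qquad t_k^2=2m_k/\delta^2,
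$$

and use zero vectors for the other classes. The logits are as required, and $A^2=B^2\le4e^{2M}\sum_{D_k=D}\sqrt{\pi_k}\,m_k$. Since $(4e^{2M})^p\le4e^4$, the claim follows by applying Lemma A.1 to each block and placing the blocks in parallel. ∎

### A.2. Gaussian Configurations Are Extremal

For $v\ge0$, define

$$
G(v)=\min_{0\le\rho<1}\{I(\rho)+(1-\rho)v\}.
$$

The unique minimizer satisfies $v=\rho/(1-\rho^2)$, and then $G(v)=\gamma(\rho)$. The function $G$ is increasing, concave and 1-Lipschitz, with $G(0)=0$.

**Lemma A.3.** *Suppose the logit of class $j$ on class $k$ is $z_{kj}=\langle\mathbf w_j,\mathbf h_k\rangle+b_j$. Let $S$ be a set of $n$ classes and let $q>0$. Put $\boldsymbol\xi_k=\frac12(q^{-1/4}\mathbf w_k+q^{1/4}\mathbf h_k)$ and $v_t=\frac1n\sum_{k\in S}\xi_{kt}^2$. Then*

$$
\frac1n\sum_{k\in S}L_k\ge\log n-\sum_tG(v_t).
$$

*Proof.* All class indices range over $S$. Let $\mathcal K(\boldsymbol\xi,\boldsymbol\xi')=e^{-\|\boldsymbol\xi-\boldsymbol\xi'\|^2/2}$ and $\mathcal K_{kj}=\mathcal K(\boldsymbol\xi_k,\boldsymbol\xi_j)$. The function

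$$
\tfrac12\sum_{k,j} a_ka_j\mathcal K_{kj}-\tfrac1n\sum_k\log a_k
$$

attains its minimum over $a>0$. At the minimizer, the symmetric matrix $P_{kj}=a_ka_j\mathcal K_{kj}$ has row sums $1/n$.

Jensen's inequality gives $L_k\ge\sum_jnP_{kj}\big(z_{kj}-z_{kk}-\log(nP_{kj})\big)$. By symmetry of $P$, the biases cancel after averaging over $k$, and

$$
\sum_{k,j}P_{kj}(z_{kj}-z_{kk})=-\frac12\sum_{k,j}P_{kj}\langle\mathbf w_j-\mathbf w_k,\mathbf h_j-\mathbf h_k\rangle\ge-\frac12\sum_{k,j}P_{kj}\|\boldsymbol\xi_j-\boldsymbol\xi_k\|^2 .
$$

The right side equals $\sum P_{kj}\log\mathcal K_{kj}$. Hence

$$
\frac1n\sum_kL_k\ge-\log n-\frac2n\sum_k\log a_k. \tag{5}
$$

Fix numbers $\rho_t\in[0,1)$. Apply the Cauchy–Schwarz inequality for the positive definite kernel $\mathcal K$ to two measures. The first is $\sum_ka_k\delta_{\boldsymbol\xi_k}$, whose squared norm is $\sum P_{kj}=1$. The second is the centered Gaussian with variances $\rho_t/(1-\rho_t)$, whose squared norm is $\prod_t\big(\frac{1-\rho_t}{1+\rho_t}\big)^{1/2}$. This yields

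$$
\sum_ka_k\psi(\boldsymbol\xi_k)\le1,\qquad \psi(\boldsymbol\xi)=\prod_t(1-\rho_t^2)^{1/4}e^{-(1-\rho_t)\xi_t^2/2}.
$$

By AM–GM, $\frac1n\sum_k\log(a_k\psi(\boldsymbol\xi_k))\le-\log n$. So the right side of (5) is at least $\log n-\sum_t[I(\rho_t)+(1-\rho_t)v_t]$. Optimize over the $\rho_t$. ∎

### A.3. Covering the Image of a Nonlinear Network

**Lemma A.4.** *Every matrix $\mathbf W$ has radii $\varepsilon_D(\mathbf W)$, for $D=1,2,4,\dots$, with $\sum_DD\,\varepsilon_D^2\le289\|\mathbf W\|_F^2$ and the following property. The image of the unit ball is covered by at most $e^{D/8}$ balls of radius $\varepsilon_D$. Moreover, $\varepsilon_1=\|\mathbf W\|_F$.*

*Proof.* For $D=1$ one ball suffices. Let $\mathbf W\ne0$ have singular values $s_a$, and put $\mathsf n(\delta)=\sum_a\log_+(2s_a/\delta)$.

Let $E$ be the ellipsoid with the semiaxes $s_a>\delta$. Within its span, $E$ contains the ball of radius $\delta$. The $\delta$-balls around a maximal $2\delta$-separated subset of $E$ have disjoint interiors and lie in $2E$. So that subset has at most $\prod_{s_a>\delta}(2s_a/\delta)\le e^{\mathsf n(\delta)}$ points. The other semiaxes are at most $\delta$, so balls of radius $3\delta$ around these points cover the whole image.

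For $D\ge2$, define $\delta_D$ by $\mathsf n(\delta_D)=D/8$ and put $\varepsilon_D=3\delta_D$. Then $\sum_{D:\,\delta_D\ge\delta}D\le16\,\mathsf n(\delta)$. Multiplying by $2\delta$ and integrating over $\delta>0$ gives $\sum_{D\ge2}D\delta_D^2\le32\|\mathbf W\|_F^2$. ∎

Put $\Gamma_D=\prod_{l<M}\varepsilon_D(\mathbf W_l)$. Translations and 1-Lipschitz maps send a ball into a ball of the same radius. Therefore $F$ maps any ball of radius $R$ into $N_D$ balls of radius $R\Gamma_D$, where $N_1=1$ and $N_D\le e^{MD/8}$. Since $k>e^{MD_k/2}$ when $D_k\ge2$, we always have

$$
N_{D_k}\le k^{1/4}. \tag{6}
$$

**Lemma A.5.** *Let $S$ be a set of $n\ge8N_D$ classes with $\pi_k\ge q>0$. Put $A_S^2=\sum_{k\in S}\|\mathbf w_k\|^2$ and $B_S^2=\sum_{k\in S}\pi_k\|\mathbf h_k\|^2$. Then*

$$
\frac1n\sum_{k\in S}L_k\ge\frac14\log\Big(1+\frac{ne^{-m}}{8N_D}\Big),\qquad m=\frac{8A_SB_S\Gamma_D}{n\sqrt q}.
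$$

*Proof.* By Markov's inequality, at least $n/2$ classes satisfy both $\|\mathbf w_k\|^2\le4A_S^2/n$ and $\|\mathbf h_k\|^2\le4B_S^2/(nq)$. Partition them into at most $N_D$ cells, according to a covering ball that contains $F(\mathbf h_k)$. At least $n/4$ classes lie in cells of size $t\ge n/(4N_D)\ge2$.

Consider such a cell, with center $\mathbf c$. For $j$ and $k$ in the cell, the logit of $j$ on $k$ is within $m/2$ of $\beta_j=\langle\mathbf w_j,\mathbf c\rangle+b_j$. By Jensen's inequality,

$$
L_k\ge\log\big(1+(t-1)e^{-m+\eta_k}\big),
$$

where $\eta_k$ is the average of $\beta_j-\beta_k$ over the other members $j$ of the cell. The $\eta_k$ sum to zero. By convexity, the average loss in the cell is at least $\log(1+(t-1)e^{-m})$. Finally, $t-1\ge n/(8N_D)$. ∎

## B. Proof of Theorem 3.1

### B.1. The Scalar Problem

By (2), $\omega\le C'\min(x^{-\alpha},x^{-\alpha/2})$ is integrable. Also,

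$$
0\le\Phi(\mu)\le\tfrac12\log_+(\nu/\mu)\int\omega. \tag{7}
$$

So the maximum in (3) is attained in $(0,\nu)$, and it tends to $0$ with $\nu$. It is nondecreasing in $\nu$. Replacing $(\mu,\nu)$ by $(t\mu,t\nu)$ with $t>1$ multiplies $\Phi$ by at most $t$, so the maximum is also continuous in $\nu$. This proves the first claim of Remark 3.2.

Let $g(\mu)=\max_{u>0}(\kappa u^p/p-\mu u)$. The maximizer satisfies $\mu=\kappa u^{p-1}$, and there

$$
g(\mu)=\frac{M-1}2\,\kappa u^p=\frac{M-1}{2}\Big(\frac{\kappa^{M+1}}{\mu^2}\Big)^{1/(M-1)},\qquad g'(\mu)=-u .
$$

Thus (3) says that $\Phi\le g$, with equality exactly at the maximizers in (3).

Fix one maximizer $\mu_*$, and define $\rho,\bar\rho,v,u_*$ from it. Differentiating under the integral gives $\Phi'(\mu_*)=-u_*$. Since $\Phi'(\mu_*)=g'(\mu_*)$, we get $\mu_*=\kappa u_*^{p-1}$. Wherever $v>0$ we have $\omega(1-\rho)=\mu_*\sqrt\varphi$, so

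$$
\int\omega\,\gamma(\rho)=\Phi(\mu_*)+\mu_*u_*=\kappa u_*^p/p .
$$

Wherever $\varphi\ne\omega$ we have $\rho=\bar\rho$. Hence

$$
\int\varphi\Big(1-\frac{\gamma(\rho)}{\gamma(\bar\rho)}\Big)+\frac{\kappa u_*^p}{p\,\gamma(\bar\rho)}=\int\omega. \tag{8}
$$

### B.2. Upper Bound

Fix $\epsilon>0$. Choose continuity points $\delta=x_0<x_1<\dots<x_T=X$ of $\varphi$, with $\delta<1$, $\varphi(X)>0$ and $\int_X^\infty\varphi<\epsilon$. We divide the classes into the head $k\le\delta J$, the groups $x_{i-1}J<k\le x_iJ$, and the tail $k>XJ$.

We combine several networks in parallel. In each, the classes not mentioned have zero features and classifiers. Head and tail classes get the bias $b_k=-2\log k$. The other biases will be at most this value, so $\sum_ke^{b_k}\le2$.

**Shared code.** Let $r=\lceil\log J/\gamma(\bar\rho)\rceil$. For group $i$, put $\rho_i=\rho(x_i)$, $v_i=v(x_i)$ and $q_i=\Pi\varphi(x_i)/J$. For each class $k$ in the group, draw $\boldsymbol\xi_k\sim\mathcal N(0,v_i\mathbf I_r)$ independently, and set

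$$
\mathbf w_k=q_i^{1/4}\boldsymbol\xi_k,\qquad \mathbf h_k=q_i^{-1/4}\boldsymbol\xi_k,\qquad b_k=-\tfrac12\rho_i\|\boldsymbol\xi_k\|^2-2\log(XJ).
$$

For $j\ne k$ in the same group, a Gaussian integral gives

$$
\mathbb E\big[e^{z_{kj}-z_{kk}}\mid\boldsymbol\xi_k\big]=\exp\big(-rI(\rho_i)-(1-\rho_i)\|\boldsymbol\xi_k\|^2\big).
$$

The variable $\|\boldsymbol\xi_k\|^2$ has mean $rv_i$ and variance $O(r)$. By Jensen's inequality, the loss of class $k$ against its own group has expectation at most

$$
\big(\log J-r\gamma(\rho_i)\big)_++O(\sqrt{\log J})=\Big(1-\frac{\gamma(\rho_i)}{\gamma(\bar\rho)}+o(1)\Big)\log J .
$$

By the law of large numbers, $A^2/(r\sqrt{\Pi J})$ and $B^2/(r\sqrt{\Pi J})$ converge in probability to

$$
\sum_iv_i\sqrt{\varphi(x_i)}\,(x_i-x_{i-1})\qquad\text{and}\qquad\sum_i\frac{v_i}{\sqrt{\varphi(x_i)}}\int_{x_{i-1}}^{x_i}\varphi .
$$

For a fine partition, both limits are below $u_*+\epsilon$. Lemma A.1 and (2) then bound the penalty by $\Pi r\kappa(u_*+\epsilon)^p/p$ with probability $1-o(1)$.

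A Gaussian tail bound also gives $\max_k\|\boldsymbol\xi_k\|^2=O(\log J)$ with probability $1-o(1)$. Losses are nonnegative, so some outcome in both events has total within-group loss at most $1+o(1)$ times its expectation. Fix that outcome.

**Separating the groups.** For each group, add a one-dimensional network with $w_k=h_k=\sqrt{C_1\log J}$ on that group. The shared code has logits and biases of size $O(\log J)$. So, for a large constant $C_1$, classes outside a group add at most $\log2$ to the loss of its members. Each added network has $AB=O(\sqrt{\Pi J}\log J)$. Their total penalty is $O(\Pi\log^pJ)=o(\Pi\log J)$.

**Head.** Apply Lemma A.2 with $m_k=4\log J$ for $k\le\delta J$. Then $L_k\le2k^2J^{-4}\le2J^{-2}$. This is $o(\Pi)$, because (2) and $\sum_k\pi_k=1$ force $\Pi\ge cJ^{1-\alpha}$. Since $\sum_{k\le\delta J}\sqrt{\pi_k}=O(\delta^{1-\alpha/2}\sqrt{\Pi J})$, the penalty is $O(\delta^{p(1-\alpha/2)})\,\Pi\log J$.

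**Tail.** These classes have zero features, so $L_k\le\log2+2\log k$. By (2) and dominated convergence, they contribute at most $(2\epsilon+o(1))\Pi\log J$.

The total width is $O(\log J)$. Let $J\to\infty$, then refine the partition, and then let $\delta,\epsilon\to0$. By (8),

$$
\min f\le(1+o(1))\,\Pi\log J\int\omega. \tag{9}
$$

### B.3. Lower Bound

Take a global minimizer. The objective is strictly convex in each $\mathbf h_{k,i}$, which proves $\mathcal{NC}1$.

Let $\mathbf W_0$ have columns $\sqrt{\pi_k}\,\mathbf h_k$. As in Dang et al. (2023), stationarity gives $\mathbf W_{l+1}^\top\mathbf W_{l+1}=\mathbf W_l\mathbf W_l^\top$ for $0\le l<M$. Hence there are compact singular value decompositions

$$
\mathbf W_0=\mathbf Q_1\mathbf S\mathbf V^\top,\qquad\mathbf W_l=\mathbf Q_{l+1}\mathbf S\mathbf Q_l^\top,\qquad\mathbf W_M=\mathbf U\mathbf S\mathbf Q_M^\top
$$

with a common $\mathbf S=\operatorname{diag}(s_t)$. Put $u_t=s_t^{M+1}/\sqrt{\Pi J}$. The penalty equals $\Pi\sum_t\kappa u_t^p/p$, so (9) gives $\sum_tu_t^p=O(\log J)$. The logits have the form required by Lemma A.3, with classifier coordinates $s_t^{(M+1)/2}U_{kt}$ and feature coordinates $s_t^{(M+1)/2}V_{kt}/\sqrt{\pi_k}$.

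Divide the ranks into consecutive windows of length $n=\lceil J/\log J\rceil$. Apply Lemma A.3 to each complete window, with $q$ its smallest class frequency. Define step functions of $x$, according to the window containing $\lceil xJ\rceil$:

- $\tilde\varphi(x)=Jq/\Pi$;
- $\bar L(x)$, the average loss in the window;
- $v_t(x)$, the second moments from Lemma A.3.

Set them to zero outside the complete windows. By monotonicity, $\tilde\varphi\le\varphi_J$ and $\tilde\varphi\to\varphi$ almost everywhere. Define $\tilde\omega$ and $\tilde\Phi$ from $\tilde\varphi$, with the same $\nu$.

Dominated convergence gives $\int\tilde\omega\to\int\omega$ and $\tilde\Phi\to\Phi$ pointwise. The functions $\tilde\Phi$ are monotone, satisfy the analogue of (7), and have a continuous limit. Since $1/g(\mu)\propto\mu^{2/(M-1)}$, it follows that

$$
\sup_{\mu>0}|\tilde\Phi(\mu)-\Phi(\mu)|/g(\mu)\to0. \tag{10}
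$$

Put $\tau_k=\sqrt{q/\pi_k}\le1$ and $X_{kt}=(U_{kt}+\tau_kV_{kt})/2$ on complete windows, and $X_{kt}=0$ elsewhere. Then $\int\sqrt{\tilde\varphi}\,v_t=u_t\sum_kX_{kt}^2$, and this identity also holds window by window. Let $e_t=1-\sum_kX_{kt}^2$. We have

$$
\tfrac12(U^2+V^2)-\tfrac14(U+\tau V)^2=\tfrac14(U-\tau V)^2+\tfrac12(1-\tau^2)V^2 .
$$

Summing over $k$ shows that the $t$-th columns satisfy

$$
\|\mathbf U_t-\mathbf V_t\|^2\le8e_t,\qquad\|\mathbf U_t-\mathbf X_t\|^2\le2e_t. \tag{11}
$$

Since $\sum_k\pi_kL_k\ge\Pi\int\tilde\varphi\bar L$, we obtain

$$
\frac f\Pi\ge\log n\int\tilde\omega+E_1+E_2+\sum_tR_t, \tag{12}
$$

where

$$
E_1=\int(\tilde\varphi-\tilde\omega)\bar L,\qquad 
E_2=\int\tilde\omega\Big(\bar L-\log n+\sum_tG(v_t)\Big),\qquad 
R_t=\frac\kappa pu_t^p-\int\tilde\omega\,G(v_t).
$$

The integrand of $E_1$ is nonnegative. So is that of $E_2$, by Lemma A.3.

To bound $R_t$, put $\mu_t=\kappa u_t^{p-1}$, $a(x)=\min(\sqrt{\tilde\varphi(x)},\nu)$ and

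$$
\Delta(\mu,a,y)=aI\big((1-\mu/a)_+\big)+\mu y-aG(y).
$$

The definition of $G$ gives $\Delta\ge0$. Expanding the terms shows that

$$
R_t=\big[g(\mu_t)-\tilde\Phi(\mu_t)\big]+\kappa u_t^pe_t+\int\sqrt{\tilde\varphi}\,\Delta(\mu_t,a,v_t). \tag{13}
$$

Recall that $g(\mu_t)=\frac{M-1}2\kappa u_t^p$ and $\Phi\le g$. By (10), $R_t\ge-o(1)u_t^p$ uniformly in $t$. Since $\log n\sim\log J$, inequality (12) matches (9). This proves the formula for $\min f$.

### B.4. Geometry of the Minimizers

Comparing (9) with (12) shows that $E_1$, $E_2$ and $\sum_t|R_t|$ are all $o(\log J)$. Choose $\eta_J\to0$ with $\sum_t|R_t|\le\eta_J^2\log J$. Call $t$ *regular* if $R_t\le\eta_Ju_t^p$. The other indices satisfy

$$
\sum_{t\text{ irregular}}\Big(u_t^p+\int\tilde\omega\,G(v_t)\Big)=o(\log J). \tag{14}
$$

All limits below are uniform over regular $t$. By (10) and (13), $\Phi(\mu_t)/g(\mu_t)\to1$. The ratio $\Phi/g$ is continuous, tends to zero at both ends of $(0,\infty)$, and equals one only at $\mu_*$. Hence $\mu_t\to\mu_*$ and $u_t\to u_*$. Equation (13) then gives $e_t\to0$ and $\int\sqrt{\tilde\varphi}\,\Delta(\mu_t,a,v_t)\to0$.

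We claim that

$$
\int\sqrt{\tilde\varphi}\,|v_t-v|\to0. \tag{15}
$$

The function $\Delta(\mu,a,\cdot)$ is convex. Its only zero is $y_0(\mu,a)=\varrho/(1-\varrho^2)$, where $\varrho=(1-\mu/a)_+$. Take $\mu$ near $\mu_*$ and consider two cases.

- If $a\le\mu_*/2$, then $y_0=0$ and $\Delta\ge\mu_*y/4$.
- If $\mu_*/2\le a\le\nu$, compactness and convexity give $|y-y_0|\le\epsilon+C_\epsilon\Delta$ for every $\epsilon>0$.

By (2), the second case occurs only on a bounded interval, where $\sqrt{\tilde\varphi}$ has an integrable majorant. So $\int\sqrt{\tilde\varphi}\,|v_t-y_0(\mu_t,a)|\to0$. Finally, $y_0(\mu_t,a(x))\to v(x)$ almost everywhere and boundedly. This proves (15).

Let $r=O(\log J)$ be the number of regular indices. The function $G$ is 1-Lipschitz and $\tilde\omega\le\nu\sqrt{\tilde\varphi}$. So (14), (15) and $E_2=o(\log J)$ give

$$
\int\tilde\omega\,\Big|\frac{\bar L}{\log J}-1+\frac{r\,\gamma(\rho)}{\log J}\Big|\to0. \tag{16}
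$$

On some interval, $\tilde\varphi$ eventually exceeds $\nu^2$ by a fixed amount. There $\rho=\bar\rho$, and $E_1=o(\log J)$ forces $\bar L/\log J\to0$ in $L^1$. Thus (16) gives $r\gamma(\bar\rho)/\log J\to1$. Substituting this back into (16) proves the statement on class losses.

Since $s_t^2\propto u_t^p$, the statement on singular values follows from (14) and $u_t\to u_*$. For regular $t$, (11) and (15) give

$$
\sum_{k\le xJ}U_{kt}^2\to\frac1{u_*}\int_0^x\sqrt\varphi\,v .
$$

Averaging with weights $s_t^2$ completes the proof of $\mathcal{NC}2$.

Finally, take $\mathbf Q=\mathbf Q_M\mathbf Q_1^\top$. By (11) and (14),

$$
\sum_k\|\mathbf w_k-\sqrt{\pi_k}\,\mathbf Q\mathbf h_k\|^2=\sum_ts_t^2\|\mathbf U_t-\mathbf V_t\|^2=o\Big(\sum_ts_t^2\Big),
$$

which is $\mathcal{NC}3$. ∎

## C. Proof of Theorem 4.1

**Upper bound.** Let $m$ minimize (4). Apply Lemma A.2 with margins $2m_k$, and take $b_k=-2\log k$. Then

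$$
L_k\le\log(1+2k^2e^{-2m_k})\le3\log(1+ke^{-m_k}).
$$

The width is $O(\log K)$, and $f\le C_0V$.

**Lower bound.** Given any network, we construct margins at which the expression in (4) is at most $Cf/(1-\pi_1)$. Put $k_0=2^{20}$. Since $t\mapsto t^p$ is subadditive, we may treat $k>k_0$ and $k\le k_0$ separately.

*Classes $k>k_0$.* Let $n$ be the power of two with $2n<k\le4n$. Put $S_n=\{n+1,\dots,2n\}$ and $q=\pi_{2n}\ge\pi_k$, and define

$$
m_k=\frac{16A_{S_n}B_{S_n}\Gamma_{D_k}}{n\sqrt q}.
$$

By (6), $n/(8N_{D_k})\ge k^{3/4}/32\ge\sqrt k$. Lemma A.5 gives

$$
\frac1n\sum_{j\in S_n}L_j\ge\frac14\log\big(1+\sqrt k\,e^{-m_k/2}\big)\ge\frac18\log(1+ke^{-m_k}).
$$

Each $n$ serves at most $2n$ classes, and the sets $S_n$ are disjoint. Hence

$$
\sum_{k>k_0}\pi_k\log(1+ke^{-m_k})\le16\sum_j\pi_jL_j .
$$

Let $A_D^2$ and $B_D^2$ be the sums of $A_{S_n}^2$ and $B_{S_n}^2$ over those $n$ that serve a class with $D_k=D$. Each $n$ serves at most two values of $D$, because $M\ge2$. By Cauchy–Schwarz,

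$$
\sum_{k>k_0,\ D_k=D}\sqrt{\pi_k}\,m_k\le32A_DB_D\Gamma_D .
$$

By AM–GM,

$$
D^{1-p}(A_DB_D\Gamma_D)^p=\Big(A_D^2B_D^2\prod_{l<M}D\varepsilon_D(\mathbf W_l)^2\Big)^{\frac1{M+1}}\le\frac{A_D^2+B_D^2+\sum_{l<M}D\varepsilon_D(\mathbf W_l)^2}{M+1}.
$$

By Lemma A.4, the sum over $D$ is at most $289\|\theta\|^2/(M+1)$. So these classes contribute at most $Cf$ to (4).

*Classes $k\le k_0$.* Let $A=\|\mathbf W_M\|_F$ and $B^2=\sum_k\pi_k\|\mathbf h_k\|^2$. Give each of these classes the margin

$$
m_0=\frac{AB\Gamma_1}{\sqrt{\pi_1(1-\pi_1)}} .
$$

For $j\ge2$, the margin of class $1$ against $j$ and that of $j$ against $1$ sum to

$$
\langle\mathbf w_1-\mathbf w_j,F(\mathbf h_1)-F(\mathbf h_j)\rangle\le2A\Gamma_1\|\mathbf h_1-\mathbf h_j\| .
$$

By convexity, $L_1+L_j\ge2\log(1+e^{-A\Gamma_1\|\mathbf h_1-\mathbf h_j\|})$. Under the weights $\pi_j/(1-\pi_1)$, Cauchy–Schwarz bounds the mean of $\|\mathbf h_1-\mathbf h_j\|$ by $B/\sqrt{\pi_1(1-\pi_1)}$. Jensen's inequality now gives

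$$
\sum_j\pi_jL_j\ge\pi_1\sum_{j\ge2}\pi_j(L_1+L_j)\ge2\pi_1(1-\pi_1)\log(1+e^{-m_0}).
$$

These classes contribute at most $k_0^2\pi_1\log(1+e^{-m_0})\le Cf/(1-\pi_1)$ to the first sum in (4). They all have $D_k\le8$. By AM–GM, their contribution to the second sum is at most

$$
\frac{C\lambda M(AB\Gamma_1)^p}{1-\pi_1}\le\frac{C\lambda\|\theta\|^2}{1-\pi_1}.
$$

The argument used only that translations and the activation are 1-Lipschitz. ∎

## D. Proof of Corollary 4.2

Here $1-\pi_1$ is bounded below. By Theorem 4.1, $\min f\asymp V$ for every $\vartheta$.

**Case $1<\alpha<2$.** Take $J$ as stated and $\Pi=J^{1-\alpha}$. Then $K/J\to\infty$, and (2) holds with $\varphi=x^{-\alpha}/\zeta(\alpha)$ and $\kappa=1$.

Put $\beta=2-2/\alpha$ and $y=1-\mu/\nu\in(0,1)$. For continuous $H$ with $H(0)=0$, a change of variables gives $\int\omega H(\rho_\mu)=c_\alpha\mu^\beta\,\mathcal T_H(y)$, where

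$$
\mathcal T_H(y)=\frac1\alpha\int_0^y\frac{H(t)}{(1-t)^{\beta+1}}\,dt+\frac{H(y)}{(2-\alpha)(1-y)^\beta}.
$$

The left side of (3) is therefore a positive multiple of $\nu^{2+\beta(M-1)}$, so (3) has a solution. Since $\varphi$ is unbounded, $\varphi>\nu^2$ on an interval.

Let $e(t)=t/(1+t)$. We have $-\mu\Phi'(\mu)=\int\omega\,e(\rho_\mu)$. So any maximizer in (3) satisfies

$$
\mathcal T_I(y)/\mathcal T_e(y)=(M-1)/2. \tag{17}
$$

The ratio $R=I/e$ has positive derivative on $(0,1)$. Consequently $\mathcal T_I'>R\,\mathcal T_e'>0$ and $\mathcal T_I\le R\,\mathcal T_e$. The left side of (17) is therefore strictly increasing, and the maximizer is unique. This proves (c). It also gives $\min f\asymp\Pi\log J$ for linear layers, and hence for every $\vartheta$.

Let $S=\{k:xJ<k\le2xJ\}$, with $n=|S|$ and smallest frequency $q$. Then $nq\asymp x^{1-\alpha}\Pi$, which gives the upper bound in (a).

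Next, $\|\theta\|^2\le2f/\lambda\le C\Lambda^2$, where $\Lambda^2=(\Pi J)^{p/2}\log J$. Apply Lemma A.5 with $D=D_{\lceil J\rceil}\asymp\log J$. By (6), the average loss on $S$ is at least

$$
\tfrac14\big(\tfrac34\log J-m\big)-O(1),\qquad 
m\asymp x^{\alpha/2-1}\log J\cdot\frac{A_S}\Lambda\cdot\frac{B_S}\Lambda\prod_{l<M}\frac{\sqrt D\,\varepsilon_D(\mathbf W_l)}\Lambda. \tag{18}
$$

Each of the $M+1$ ratios in (18) is $O(1)$. For large $x$, we thus have $m\le\frac15\log J$, which proves the lower bound in (a).

For (b), fix $x$ so small that the average loss on $S$ is at most $\frac1{16}\log J$. Then $m\ge(\frac12-o(1))\log J$, so every ratio in (18) is also bounded below. In the notation of Lemma A.4, this gives $\delta_D\ge c'\|\mathbf W_l\|_F/\sqrt D>0$. Let $n_0$ be the number of singular values of $\mathbf W_l$ above $\delta_D/2$. Then

$$
\frac D8=\sum_a\log_+\frac{2s_a}{\delta_D}\le\frac{2\sqrt{n_0}\,\|\mathbf W_l\|_F}{\delta_D}\le\frac{2\sqrt{n_0D}}{c'} .
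$$

So $n_0\ge c''D$. The matching upper bound on the count in (b) follows from $\sum_as_a^2=\|\mathbf W_l\|_F^2$.

**Case $\alpha\ge2$.** In (4), take $m_k=\log(k/\lambda)$ for $k\le\lambda^{-2}$, and $m_k=0$ otherwise. The first sum is $O(\lambda)$. Only blocks with $D=O(\log(1/\lambda))$ contribute to the second sum. On such a block, $\sum\sqrt{\pi_k}$ is $O(e^{-cD})$ if $\alpha>2$, and $O(D)$ if $\alpha=2$. This gives the stated upper bounds.

In particular, $V\le\sqrt\lambda$ for small $\lambda$. Every class $k\le\lambda^{-1/(4\alpha)}$ has $\pi_k\ge c\lambda^{1/4}$, so a minimizer of (4) must give it $m_k\ge\frac15\log(1/\lambda)$.

For $\alpha>2$, class $1$ alone then yields $V\ge c\lambda\log^p(1/\lambda)$. For $\alpha=2$, take the last complete block below $\lambda^{-1/8}$. It has $D\asymp\log(1/\lambda)$ and $\sum\sqrt{\pi_k}\asymp D$, so $V\ge c\lambda\log^{1+p}(1/\lambda)$. ∎
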